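\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,a4wide}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Comp}{\mathbb{C}}
\DeclareMathOperator{\Span}{span}

\title[A short proof of the hyperstability criteria]{A Short Proof of the Szyma\'nski--Wojtylak Hyperstability Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear matrix pencil in two variables which is stable with respect to a Cartesian product of two nonempty planar sets is shown to be hyperstable with respect to that product. The proof is a dimension count in the space of affine polynomials. All six criteria of Szyma\'nski and Wojtylak, three for quadratic matrix polynomials and three for cubic ones with equal leading and constant coefficients, follow by substitution. An example shows that the result on pencils fails for products of three sets.
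\end{abstract}

\maketitle

{\footnotesize
\noindent\textbf{Keywords}: matrix polynomial, matrix pencil, stability, hyperstability, multivariate polynomial.

\noindent\textbf{MSC2020}: 15A18, 15A22, 30C15.\par}

\section{Introduction}

Let $P(\lambda)$ be a polynomial with coefficients in $\Comp^{n,n}$ and let $D\subseteq\Comp$ be nonempty. If $P(\lambda)$ has no eigenvalues in $D$, then for each $x\neq0$ the vector $P(\mu)x$ stays away from the value zero as $\mu$ runs through $D$. One may ask whether a single linear functional can witness this, that is, whether
\begin{equation}\label{HS}
\text{each } x\in\Comp^n\setminus\{0\} \text{ admits } y\in\Comp^n \text{ with } y^*P(\mu)x\neq0 \text{ for all }\mu\in D.
\end{equation}
Szyma\'nski and Wojtylak \cite{SW} introduced this property under the name \emph{hyperstability}. The choice $y=x$ works whenever $D$ is disjoint from the numerical range of $P(\lambda)$, see \cite{LR}. Hyperstability is in general stronger than the absence of eigenvalues, and it leads to matrix versions of the Gauss--Lucas theorem and of the polarisation theorem \cite{SW}. It was later examined in connection with the Sz\'asz inequality \cite{PSW} and carried over to quaternion matrix polynomials \cite{BHJ}.

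The central results of \cite{SW}, Theorems 5.2 and 5.3 there, derive \eqref{HS} from the invertibility on $D^2$ of an auxiliary matrix polynomial in two variables. For instance, $\lambda^2A_2+\lambda A_1+A_0$ satisfies \eqref{HS} as soon as $z_1^2A_2+z_2A_1+A_0$ is invertible for all $z_1,z_2\in D$. There are three such criteria for quadratic polynomials and three for cubic polynomials with equal leading and constant coefficients; see \cite[Section 4.4]{BHJ} for quaternionic results of the same kind. The original proof, which is the only proof of the six criteria known to us, treats them one at a time. For each of them it constructs $y$ in five cases, determined by the linear relations among $A_0x,A_1x,A_2x$ and by the roots of two scalar polynomials.

The main outcome of the present paper is one short argument in place of these thirty cases. It rests on two observations. First, up to a scalar factor, each of the six auxiliary polynomials is a linear pencil
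\[
sA+tB+C,\qquad\text{evaluated at } s=f(z_1),\ t=g(z_2).
\]
The pair $(s,t)$ thus ranges over a Cartesian product. Second, for a pencil invertible on a product of two nonempty sets, the existence of $y$ follows from counting the dimension of the space of all polynomials $y^*(sA+tB+C)x$, see Theorem~\ref{pencil}. Only basic linear algebra is used, and no result of \cite{SW} is needed.

The argument also gives slightly more. The set $D$ need not be open or closed, the auxiliary polynomials turn out to be hyperstable themselves, and one obtains a criterion for polynomials of any degree whose coefficients are linear combinations of three matrices (Corollary~\ref{three}).

Section~\ref{sPrel} fixes the terminology. In Section~\ref{sPencil} we prove the theorem on pencils and discuss its assumptions. In Section~\ref{sCrit} we deduce the six criteria, and Section~\ref{sHigh} deals with higher degrees.

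\section{Preliminaries}\label{sPrel}

All matrices are complex and of size $n\times n$, where $n\geq1$, and $y^*$ is the conjugate transpose of $y\in\Comp^n$. The following notions come from \cite[Definitions 3.1 and 5.1]{SW}. We state them for arbitrary nonempty sets.

\begin{definition}
Let $\Omega\subseteq\Comp^\kappa$ be nonempty and let $F$ be a matrix polynomial in $\kappa\geq1$ variables. We call $F$ \emph{stable with respect to $\Omega$} if the matrix $F(\mu)$ is invertible at every $\mu\in\Omega$. We call $F$ \emph{hyperstable with respect to $\Omega$} if for each $x\in\Comp^n\setminus\{0\}$ one can find $y\in\Comp^n$ such that the scalar polynomial $y^*Fx$ has no zero in $\Omega$.
\end{definition}

Such a vector $y$ is necessarily nonzero. Its existence forces $F(\mu)x\neq0$ on $\Omega$, so hyperstability implies stability.

By $\Span\{1,s,t\}$ we mean the space of formal polynomials of degree at most one in $\Comp[s,t]$. Its dimension is three, regardless of the set on which these polynomials are evaluated.

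\section{Hyperstability of linear pencils in two variables}\label{sPencil}

We begin with the result from which all the criteria follow.

\begin{theorem}\label{pencil}
Let $S,T\subseteq\Comp$ be nonempty and let $A,B,C\in\Comp^{n,n}$. If the pencil $L(s,t)=sA+tB+C$ is stable with respect to $S\times T$, then it is hyperstable with respect to $S\times T$.
\end{theorem}

\begin{proof}
Fix $x\neq0$ and consider the linear span of the entries of $L(s,t)x$, that is,
\[
V=\{y^*L(s,t)x : y\in\Comp^n\}\subseteq\Span\{1,s,t\}.
\]
By stability, the elements of $V$ have no common zero in $S\times T$. Suppose, contrary to the claim, that each of them has some zero in $S\times T$.

Then $1\notin V$. Also $\dim V\geq2$, for if $V$ consisted of the multiples of one polynomial, a zero of that polynomial would be a common zero. Hence
\[
\Span\{1,s,t\}=V\oplus\Span\{1\},
\]
and so $V=\Span\{s-\alpha,\,t-\beta\}$ for some $\alpha,\beta\in\Comp$. Each of these two polynomials has a zero in $S\times T$, so $\alpha\in S$ and $\beta\in T$. Thus $(\alpha,\beta)\in S\times T$ is a common zero of $V$, a contradiction.
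\end{proof}

\begin{remark}
The last step uses the fact that zeros of two polynomials in separate variables combine into a common zero. This idea is already present in each of the six arguments in \cite{SW}. It is also the usual reason why a product of planar sets is linearly convex, i.e., why its complement is a union of complex hyperplanes (see \cite{APS} for this notion). What is added here is the passage to a pencil and the dimension count in $V$. They remove the need to solve for one of the vectors $A_jx$, to choose $y$ by orthogonality conditions, and to recompute $P(\lambda)x$ when these vectors are collinear.
\end{remark}

The next two examples show the limits of Theorem~\ref{pencil} and are not used later. Firstly, the product $S\times T$ cannot be replaced by an arbitrary subset of $\Comp^2$.

\begin{example}
This is \cite[Example 3.3]{SW}, rewritten as a pencil. Let
\[
L(s,t)=\begin{bmatrix}1&t\\ t&s+1\end{bmatrix},\qquad \Omega=\{(\mu^2,\mu):|\mu|\leq1\}.
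\]
We have $\det L=1$ on $\Omega$. For $x=[0\ 1]^\top$ and $y^*=[a\ b]$ we get $y^*L(\mu^2,\mu)x=a\mu+b(\mu^2+1)$. This polynomial vanishes at $0$ if $b=0$, and otherwise its roots have product $1$. So it always has a zero with $|\mu|\leq1$, and $L$ is stable but not hyperstable with respect to $\Omega$.
\end{example}

Secondly, the theorem fails for products of three sets, even if each factor is open or closed.

\begin{example}
Let
\[
L(z_1,z_2,z_3)=\begin{bmatrix}z_1+z_3&1-z_2+z_3\\ z_2+z_3&2\end{bmatrix},\qquad
\Omega=(\Comp\setminus\{0\})\times\{0,1\}\times\{0,1\}.
\]
The determinant $\det L=2z_1+z_2(z_2-1)-z_3(z_3-1)$ equals $2z_1\neq0$ on $\Omega$, so $L$ is stable with respect to $\Omega$. For $x=[1\ 0]^\top$ and $y^*=[a\ b]$ we have
\[
y^*Lx=a(z_1+z_3)+b(z_2+z_3).
\]
This polynomial vanishes at $(1,0,0)$ if $a=0$, at $(-1,0,1)$ if $b=0$, and at $(-b/a,1,0)$ if $ab\neq0$. These points lie in $\Omega$, so $L$ is not hyperstable with respect to $\Omega$.
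\end{example}

\section{Hyperstability of quadratic and cubic matrix polynomials via pencils}\label{sCrit}

Since the sets $S$ and $T$ in Theorem~\ref{pencil} are arbitrary, we may substitute any function for each of the two variables.

\begin{corollary}\label{subst}
Let $D\subseteq\Comp$ be nonempty and let $F(z_1,z_2)$ be a matrix polynomial, stable with respect to $D^2$. Assume that
\begin{equation}\label{form}
F(z_1,z_2)=h(z_1,z_2)\bigl(f(z_1)A+g(z_2)B+C\bigr),\qquad z_1,z_2\in D,
\end{equation}
for some matrices $A,B,C$ and functions $f,g\colon D\to\Comp$, $h\colon D^2\to\Comp$. Then $F$ is hyperstable with respect to $D^2$. If moreover $F(\lambda,\lambda)=r(\lambda)P(\lambda)$ with a scalar polynomial $r(\lambda)$ and a matrix polynomial $P(\lambda)$, then $P(\lambda)$ is hyperstable with respect to $D$.
\end{corollary}

\begin{proof}
As $F$ is stable, $h$ has no zeros and $sA+tB+C$ is stable with respect to $f(D)\times g(D)$. Given $x\neq0$, the vector $y$ provided by Theorem~\ref{pencil} therefore satisfies $y^*F(z_1,z_2)x\neq0$ on $D^2$. Taking $z_1=z_2=\mu\in D$ gives $r(\mu)\,y^*P(\mu)x\neq0$.
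\end{proof}

It remains to write the six auxiliary polynomials in the form \eqref{form}. For open or closed $D$, the next two statements are Theorems 5.2 and 5.3 of \cite{SW}.

\begin{theorem}\label{quad}
Let $D\subseteq\Comp$ be nonempty. The polynomial $P(\lambda)=\lambda^2A_2+\lambda A_1+A_0$ is hyperstable with respect to $D$ under any one of the following assumptions:
\begin{enumerate}[\rm (a)]
\item $F_a=z_1^2A_2+z_2A_1+A_0$ is stable with respect to $D^2$;
\item $F_b=z_1z_2A_2+z_2A_1+A_0$ is stable with respect to $D^2$, and $0\notin D$;
\item $F_c=z_1^2z_2A_2+z_1^2A_1+z_2A_0$ is stable with respect to $D^2$, and $0\notin D$.
\end{enumerate}
\end{theorem}

\begin{proof}
The polynomial $F_a$ already has the form \eqref{form}. If $0\notin D$, then on $D^2$
\[
F_b=z_2\bigl(z_1A_2+z_2^{-1}A_0+A_1\bigr),\qquad
F_c=z_1^2z_2\bigl(z_1^{-2}A_0+z_2^{-1}A_1+A_2\bigr).
\]
At $z_1=z_2=\lambda$ the polynomials $F_a,F_b,F_c$ equal $P(\lambda)$, $P(\lambda)$ and $\lambda P(\lambda)$, respectively. Apply Corollary~\ref{subst}.
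\end{proof}

\begin{theorem}\label{cub}
Let $D\subseteq\Comp$ be nonempty. The polynomial $P(\lambda)=\lambda^3A_0+\lambda^2A_2+\lambda A_1+A_0$ is hyperstable with respect to $D$ under any one of the following assumptions:
\begin{enumerate}[\rm (a)]
\item $G_a=(z_1^3z_2^3+z_1^3+z_2^3)A_0+(z_1^2z_2^3+z_1^2)A_2+(z_1^3z_2+z_2)A_1+A_0$ is stable with respect to $D^2$, and $D$ contains no root of $\lambda^3+1$;
\item $G_b=z_2^3A_0+z_1z_2A_2+z_2A_1+A_0$ is stable with respect to $D^2$, and $0\notin D$;
\item $G_c=z_1z_2^3A_0+z_1z_2^2A_2+z_2^2A_1+z_1A_0$ is stable with respect to $D^2$, and $0\notin D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under the respective assumption on $D$ the denominators below do not vanish on $D^2$, and
\begin{align*}
G_a&=(z_1^3+1)(z_2^3+1)\left(\frac{z_1^2}{z_1^3+1}A_2+\frac{z_2}{z_2^3+1}A_1+A_0\right),\\
G_b&=z_2\left(z_1A_2+\frac{z_2^3+1}{z_2}A_0+A_1\right),\\
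G_c&=z_1z_2^2\left(\frac1{z_1}A_1+\frac{z_2^3+1}{z_2^2}A_0+A_2\right).
\end{align*}
At $z_1=z_2=\lambda$ these polynomials equal $(\lambda^3+1)P(\lambda)$, $P(\lambda)$ and $\lambda P(\lambda)$, respectively. Apply Corollary~\ref{subst}.
\end{proof}

\section{Hyperstability of some matrix polynomials of higher degree}\label{sHigh}

The degree played no role in Section~\ref{sCrit}. What mattered was that only three matrices were involved, and so the same substitution gives the following criterion.

\begin{corollary}\label{three}
Let $D\subseteq\Comp$ be nonempty and let $P(\lambda)=p(\lambda)A+q(\lambda)B+r(\lambda)C$, where $A,B,C\in\Comp^{n,n}$ and $p,q,r$ are scalar polynomials, with $r$ having no zeros in $D$. If
\[
F(z_1,z_2)=p(z_1)r(z_2)A+r(z_1)q(z_2)B+r(z_1)r(z_2)C
\]
is stable with respect to $D^2$, then $P(\lambda)$ is hyperstable with respect to $D$.
\end{corollary}

\begin{proof}
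We have $F(\lambda,\lambda)=r(\lambda)P(\lambda)$, and \eqref{form} holds with $f=p/r$, $g=q/r$ and $h=r(z_1)r(z_2)$. The claim follows from Corollary~\ref{subst}.
\end{proof}

In particular, for any integers $d>k\geq1$, the trinomial $\lambda^dA+\lambda^kB+C$ is hyperstable with respect to $D$ whenever $z_1^dA+z_2^kB+C$ is stable with respect to $D^2$.

\end{document}
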